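# Exact Decomposition of Two-Stage Stochastic Convex Quadratic Programs with Randomly Perturbed Probabilities in a Data-Independent Number of Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Özevin [12] showed that log-barrier decomposition solves a two-stage stochastic convex quadratic program to accuracy ε in $O(\sqrt{n+mK}\,\ln(\mu^0/\epsilon))$ iterations. Here $n$ and $m$ are the dimensions of the two stages and $K$ is the number of scenarios. We obtain a bound that is polylogarithmic in $K$ and contains neither a target accuracy nor any quantity depending on the numerical data. The price is a small random perturbation of the scenario probabilities.

Suppose that the program is feasible and that every single-scenario problem is bounded below. Multiply the probabilities by independent uniform factors from $[1,1+\delta]$ and renormalize. For arbitrary real data, our randomized algorithm finds an exact optimal solution of the resulting program, with probability at least $1-2\beta$, in

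$$O\big(n^6\ln K\,[\,n(n+m+\ln K)+\ln(1/\delta\beta)\,]\big)$$

iterations. An iteration solves at most three quadratic programs per scenario, together with master problems whose number and size are polynomial in $n$, $m$, $\ln K$ and $\ln(1/\delta\beta)$. We assume real arithmetic and exact solution of these subproblems.

## 1. Introduction

Our subject is the two-stage stochastic convex quadratic program (TSQP) with $K\ge2$ scenarios,

$$\min\ \tfrac12x^TGx+c^Tx+\sum_{i=1}^K\pi_i\rho_i(x)\quad\text{s.t. }Ax=b,\ x\ge0, \tag{1.1}$$

where

$$\rho_i(x):=\min\{\tfrac12y^TH_iy+d_i^Ty:\ W_iy=h_i-T_ix,\ y\ge0\}. \tag{1.2}$$

The variables are $x\in\mathbb R^n$ and $y\in\mathbb R^m$. The matrices $G$ and $H_i$ are positive semidefinite, and $\pi_i>0$ is the probability of scenario $i$.

The model goes back to Rockafellar and Wets [14]. Extending the work of Zhao [18] on the linear case, Mehrotra and Özevin [12] proved that its log-barrier recourse functions form a self-concordant family. From a point near the central path with parameter $\mu^0$, their short-step and long-step methods take $O(\sqrt{n+mK}\ln(\mu^0/\epsilon))$ and $O((n+mK)\ln(\mu^0/\epsilon))$ iterations. (We quote the bounds derived in their Section 5.) Each iteration solves one subproblem per scenario exactly.

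Known ways of reducing the dependence on $K$ pay for it elsewhere.

- The weighted barrier method [13] has a bound independent of $K$ under a probabilistic self-concordance assumption.
- Cutting plane methods [16] need $O(n\ln(n\kappa/\epsilon))$ evaluations of the recourse function, where $\kappa$ measures the scale and conditioning of the instance.
- Exact methods for linear programs such as [6, 17] remove ε but retain a condition number of the constraints.
- Multidimensional search [10] is exact and independent of the data. It yields linear or nearly linear algorithms for separable quadratic programs [11] and block-structured linear programs [5], with a factor exponential in the linking dimension.
- Clarkson's algorithm [2] has no such factor. It reduces a linear program with $K$ constraints to $O(n\ln K)$ small ones in expectation, whatever the data. It relies on the fact that a few constraints determine the solution. In (1.1) every scenario contributes to the objective, and this fails.

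We prove a bound of Clarkson's kind for TSQP. It is polynomial in $n$, $m$ and $\ln K$, it holds for arbitrary real matrices, costs and right-hand sides, and the solution is exact. No interior point or starting point is needed. We require the vector $\pi$, and only that vector, to be slightly random. If $\pi$ is uniform on the simplex, the given problem is solved with high probability. For a prescribed $\pi$, we solve a problem whose probabilities differ by a relative amount δ, at a cost logarithmic in $1/\delta$.

Perturbing $\pi$ does not make the instance well conditioned. Take $n=1$, no first-stage cost, and $\rho_i(x)=|x-t_i|$ with $t_i>0$. The solution is a weighted median, and no accuracy chosen independently of the $t_i$ is enough to identify it.

The result concerns complexity for large $K$. The polynomials have high degree, and if an approximate solution of a well-conditioned instance suffices, cutting plane methods have the better bound.

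The algorithm is not an interior point method. It solves reweighted samples of scenarios, with weights that reproduce averages of previously observed subgradients. Several ingredients are borrowed. Weight doubling is from Clarkson [2]. The sampling distribution is a variant of the $\ell_1$ Lewis weights, computed by the iteration of Cohen and Peng [3]. Adjusting sample weights to match known totals is the calibration of Deville and Särndal [7]. Related matching of gradients or costs appears in [4, 19]. The perturbation model follows smoothed analysis [15]. Our contribution is to show that all the necessary certificates of non-optimality lie in one unknown subspace of $\mathbb R^K$ of dimension $O(n^2)$, and that calibrated samples learn this subspace at a rate independent of the data.

Section 2 gives the formulation and assumptions. Section 3 constructs the subspace of certificates. Section 4 states the algorithm and its convergence theorems, which are proved in Section 5.

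We write $e$ for the vector of ones, $\pi\circ w$ for the componentwise product, and $z^+,z^-\ge0$ for positive and negative parts. For an index set $E$, $z(E):=\sum_{i\in E}z_i$. A vector is *lexicographically negative* if its first nonzero entry is negative. We use the standard fact that $M$ affine functions on $\mathbb R^k$ have at most $(2M+1)^k$ sign vectors in $\{-,0,+\}^M$.

## 2. Problem Formulation and Assumptions

We include the first-stage cost and constraints in every scenario. Let $\nu:=n+m$ and $u=(x,y)\in\mathbb R^\nu$, and define

$$f_i(x):=\min_y\{q_i(u):\ B_iu=b_i,\ u\ge0\}. \tag{2.1}$$

Here $q_i$ is the total cost of both stages in scenario $i$, and $B_iu=b_i$ collects the equations of both stages. After deleting redundant equations there are at most $\nu$ of them. We set $f_i(x)=\infty$ if (2.1) is infeasible. The proofs use only that $q_i$ is a convex quadratic function.

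For nonzero $w\in\mathbb R^K_+$ let

$$F_w(x):=\sum_{i:\,w_i>0}w_if_i(x).$$

Problem (1.1) is the minimization of $F_\pi$. Scaling $\pi$ does not change the minimizers, so we allow unnormalized $\pi$. We assume throughout:

**A1.** Problem (1.1) is feasible.

**A2.** Each $f_i$ is bounded below.

A2 holds, for example, if costs are nonnegative. It also holds if the second-stage duals are feasible and either $G\succ0$ or the first-stage feasible set is bounded.

By the Frank–Wolfe theorem [8], a convex quadratic program that is feasible and bounded below attains its minimum. The minimizers of $F_w$ therefore form a nonempty polyhedron in $\mathbb R^n_+$. We call its lexicographically smallest point the *least minimizer*. It can be computed by one quadratic and $n$ linear programs. The least minimizer of $F_\pi$ is denoted by $x^*$.

## 3. The Stability Property of the Family $\{F_\pi:\pi>0\}$

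### 3.1 Computation of Subgradients

Let $u=(x,y)$ be any optimal solution of (2.1). A vector $g$ belongs to $\partial f_i(x)$ exactly when $u$ minimizes $q_i(u)-g^Tx$ over $\{B_iu=b_i,\ u\ge0\}$. This means that there are $z,s$ with

$$\nabla q_i(u)-(g,0)=B_i^Tz+s,\qquad s\ge0,\qquad s^Tu=0. \tag{3.1}$$

Thus $\partial f_i(x)$ is a polyhedron, and it is nonempty by the optimality conditions of (2.1).

For $\zeta=(x,\lambda)\in\mathbb R^{2n}$, let $g_i(\zeta)$ be the point of $\partial f_i(x)$ nearest to $\lambda$. Put $g_i(\zeta):=0$ if $f_i(x)=\infty$, and let $I(x):=\{i:f_i(x)<\infty\}$.

**Lemma 3.1.** *If $x$ minimizes $F_w$, there is a $\lambda$ with $\sum_iw_ig_i(x,\lambda)=0$. It is obtained from a quadratic program involving only the scenarios with $w_i>0$.*

*Proof.* Give each of these scenarios its own copy of $x$. The multipliers of the equations linking the copies show that $0\in\sum w_i\partial f_i(x)$. Now minimize $\frac12\sum w_i\|g_i\|^2$ subject to $g_i\in\partial f_i(x)$ and $\sum w_ig_i=0$. Let $\lambda$ be a multiplier of the last equation. Each optimal $g_i$ minimizes $\frac12\|g\|^2-\lambda^Tg$ over $\partial f_i(x)$, so it equals $g_i(x,\lambda)$. ∎

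A *cell* of a family of affine functions is a nonempty set of all points having a given sign vector. Put $M:=4K8^\nu$. The family in the next lemma is used only in the analysis.

**Lemma 3.2.** *There is a family $\mathcal H$ of at most $M-n-1$ affine functions on $\mathbb R^{2n}$, independent of $\pi$ and containing the coordinate functions, with the following properties. On each cell $C$ the set $I(x)$ is constant, and for $i\in I(x)$:*

1. *$g_i$ is affine on $C$;*
2. *the collection of supports of the optimal solutions $u$ of (2.1) is constant on $C$;*
3. *the convex cone $\mathcal K_i(\zeta):=\{h:\ g_i(\zeta)\in\partial f_i(x+th)\text{ for some }t>0\}$ is constant on $C$.*

*Proof.* Combine (3.1) with the optimality conditions for projecting $\lambda$ onto $\partial f_i(x)$. We find that $i\in I(x)$ and $g=g_i(\zeta)$ if and only if there are $u=(x,y)$, $z$, $s$ and $\chi=(\lambda-g,\chi')$ such that

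$$B_iu=b_i,\qquad \nabla q_i(u)-(g,0)=B_i^Tz+s,\qquad B_i\chi=0,$$

and each coordinate $k$ satisfies one of

$$u_k>0=s_k;\qquad s_k>0=u_k=\chi_k;\qquad \chi_k>0=u_k=s_k;\qquad u_k=s_k=\chi_k=0.$$

The vector $u$ in such a solution is optimal in (2.1), and every optimal $u$ occurs.

Fix one of the $4^\nu$ patterns of alternatives. Its solutions, if any, form the relative interior of a polyhedron with at most $\nu$ inequalities, and hence at most $2^\nu$ nonempty faces. Their projection to $\zeta$-space is the relative interior of a polyhedron with at most $2^\nu$ facets. It is described by at most $2^\nu+2n$ affine functions. Let $\mathcal H$ consist of these functions, for all scenarios and patterns, and the coordinates. Then $|\mathcal H|\le2K8^\nu+2n\le M-n-1$.

The set of solvable patterns is constant on a cell. This proves the claim about $I(x)$ and part 2. Over the projection of one pattern, $g_i$ is single valued and has a convex graph, so it is affine. This proves part 1.

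By (3.1), the minimizers of $q_i(u')-g^Tx'$ are the feasible $u'$ with $\nabla^2q_i\,(u'-u)=0$ and $s^Tu'=0$. Therefore $\mathcal K_i(\zeta)$ is the projection to $x$-space of

$$\{\xi:\ B_i\xi=0,\ \ \nabla^2q_i\,\xi=0,\ \ \xi_k=0\text{ if }s_k>0,\ \ \xi_k\ge0\text{ if }u_k=0\}.$$

This cone depends only on the pattern, which proves part 3. ∎

### 3.2 Stability of Random Probabilities

Write $\hat\zeta:=(\zeta,1)$. For each cell $C$ on which all scenarios are feasible, fix $n\times(2n+1)$ matrices $U_i^C$ with $g_i(\zeta)=U_i^C\hat\zeta$ on $C$. Let $\mathbf M_C(\pi)$ be the matrix whose rows are the coefficient vectors of $\mathcal H$, the last unit vector, and the $n$ rows of $\sum_i\pi_iU_i^C$. It has at most $M$ rows and full column rank $2n+1$.

Let $\mathcal P$ be the set of maximal minors of all these matrices. They are homogeneous polynomials in $\pi$ of degree at most $n$. There are at most $(2M)^{2n}$ cells, so $|\mathcal P|\le(2M)^{4n+1}$.

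**Definition 3.1.** For $0<\eta\le\frac12$, the vector $\pi$ is *$\eta$-stable* if each polynomial in $\mathcal P$ has constant sign, possibly zero, on $\{\pi\circ w:\ w\in[1-\eta,1+\eta]^K\}$.

**Lemma 3.3.** *Let $\delta,\beta\in(0,1]$. Suppose that the $\pi_i$ are independent and each $\ln\pi_i$ has a density bounded by $1/\delta$. Then $\pi$ is $\eta$-stable with probability at least $1-\beta$, where*

$$\eta:=\frac1{2KL},\qquad L:=\frac{4n^2(K+1)^n(2M)^{4n+1}}{\delta\beta}. \tag{3.2}$$

*Proof.* Let $Q$ be a polynomial of degree at most $n$. Fix all coordinates except $t=\pi_i$. We bound the probability that $|t\,\partial_iQ|>L|Q|$.

This event is empty if the resulting univariate polynomial is constant. Otherwise, outside a null set, it implies $\sum_jt/|t-\alpha_j|>L$, where the $\alpha_j$ are the complex roots. Hence $\big|t-|\alpha_j|\big|<nt/L$ for some $j$. For each $j$ this confines $\ln t$ to an interval of length at most $4n/L$. The probability is therefore at most $4n^2/(L\delta)$.

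Apply this bound to each $P\in\mathcal P$, each partial derivative $Q$ of $P$ of order less than $n$, and each $i$. There are at most $(K+1)^n|\mathcal P|$ cases. With probability at least $1-\beta$ none of the events occurs. By induction,

$$|\pi_{i_1}\cdots\pi_{i_k}\,\partial_{i_1}\cdots\partial_{i_k}P(\pi)|\le L^k|P(\pi)|$$

for all $P$, $k$ and $i_1,\dots,i_k$. For $w\in[1-\eta,1+\eta]^K$, Taylor's formula now gives

$$|P(\pi\circ w)-P(\pi)|\le(\exp(KL\eta)-1)\,|P(\pi)|\le\tfrac23|P(\pi)|.\qquad∎$$

### 3.3 The Subspace of Certificates

By Lemma 3.1, choose $\zeta^*=(x^*,\lambda^*)$ with $\sum\pi_ig_i(\zeta^*)=0$. Let $C^*$ be its cell. We call $x$ *identifying* if $(x,\lambda)\in C^*$ for some $\lambda$. From such a point, $x^*$ can be recovered by linear algebra.

**Lemma 3.4.** *Let $x$ be identifying, and let $u_i$ be any optimal solutions of (2.1) at $x$. Then the equality constrained problem*

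$$\min\sum_i\pi_iq_i(u_i')\quad\text{s.t.}\quad u_i'=(x',y_i'),\quad B_iu_i'=b_i,\quad\operatorname{supp}u_i'\subseteq\operatorname{supp}u_i\quad(1\le i\le K) \tag{3.3}$$

*has a solution, and every solution has $x'=x^*$.*

*Proof.* By Lemma 3.2 there are optimal $u_i^*$ at $x^*$ with the same supports as the $u_i$. Feasible points of (3.3) near $(u_i^*)$ are nonnegative, and so feasible for TSQP. Thus $(u_i^*)$ is a local, and hence global, minimizer of (3.3).

Suppose another minimizer has $x'\ne x^*$. The whole line through the two consists of minimizers. Its points near $(u_i^*)$, on both sides, are optimal for TSQP. On one side their $x$-parts are lexicographically smaller than $x^*$, a contradiction. ∎

Let $\Gamma(\zeta)$ be the $K\times n$ matrix with rows $\pi_ig_i(\zeta)^T$, and put $D:=2n(n+1)$.

**Theorem 3.1.** *If $\pi$ is $\eta$-stable, there is a subspace $\mathcal U\subseteq\mathbb R^K$ of dimension at most $D$ with the following property. Let $x$ be the least minimizer of $F_v$ for some nonzero $v\ge0$, and suppose that $x$ is not identifying. Then for every $\lambda$ there are $h\in\mathbb R^n$ and a nonzero $a\in\mathcal U$ such that*

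$$a_i\le(\Gamma(x,\lambda)h)_i\ \text{ for all }i\in I(x),\qquad e^Ta\ge\eta\|a\|_1. \tag{3.4}$$

*Proof.* Let $\mathcal W:=[1-\eta,1+\eta]^K$. We first construct a continuous map $w\mapsto\zeta(w)=(x(w),\lambda(w))$ from $\mathcal W$ to $C^*$ with

$$\sum_iw_i\pi_ig_i(\zeta(w))=0. \tag{3.5}$$

Write $\mathbf M=\mathbf M_{C^*}$. Consider the vectors $\xi$ for which each entry of $\mathbf M(\pi)\xi$ is zero or has the sign of the corresponding entry of $\mathbf M(\pi)\hat\zeta^*$. They form a pointed polyhedral cone, so $\hat\zeta^*$ is a sum of vectors on its extreme rays. Each summand is annihilated by $2n$ independent rows. It is therefore a scalar multiple of the cofactor vector of those rows.

Form the same combination of the corresponding cofactor vectors of $\mathbf M(\pi\circ w)$, and call it $\xi(w)$. The product of a row with a cofactor vector is either identically zero or, up to sign, a maximal minor. By stability each summand keeps its sign vector. No two summands have opposite signs in any entry, so $\mathbf M(\pi\circ w)\xi(w)$ has the sign vector of $\mathbf M(\pi)\hat\zeta^*$. Dividing $\xi(w)$ by its positive last coordinate gives the required $\hat\zeta(w)$.

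Next we define $\mathcal U$. Let $\mathcal K_i$ be the cones of Lemma 3.2 on $C^*$. If $h\in\bigcap_i\mathcal K_i$, then $g_i(\zeta^*)\in\partial f_i(x^*+th)$ for all $i$ and all small $t>0$. The point $x^*+th$ is then optimal, so $h$ is not lexicographically negative. The lexicographically negative vectors form a convex set, and every $\mathcal K_i$ contains $0$. By Helly's theorem there is a set $\mathcal B$ of at most $n$ indices such that $\bigcap_{i\in\mathcal B}\mathcal K_i$ contains no lexicographically negative vector. Let $\mathcal U$ be spanned by the unit vectors indexed by $\mathcal B$ and the vectors

$$\big(\pi_i\operatorname{tr}(Z^TU_i^{C^*})\big)_{i=1}^K,\qquad Z\in\mathbb R^{n\times(2n+1)}.$$

Its dimension is at most $n+n(2n+1)=D$.

Given $x$, define $a(w)\in\mathcal U$ by $a_i(w):=\pi_ig_i(\zeta(w))^T(x-x(w))$. By Brouwer's theorem, the map sending $w$ to the projection of $w-a(w)$ onto $\mathcal W$ has a fixed point $\bar w$. Put

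$$a:=a(\bar w),\qquad\bar x:=x(\bar w),\qquad\bar g_i:=g_i(\zeta(\bar w)),\qquad h:=x-\bar x.$$

Since $x$ is not identifying, $h\ne0$. The fixed point minimizes $w\mapsto a^Tw$ over $\mathcal W$, and $a^T\bar w=0$ by (3.5). Hence $e^Ta-\eta\|a\|_1=0$. Monotonicity of $\partial f_i$ gives the other inequalities in (3.4). If $a\ne0$, we are done.

Suppose that $a=0$. Then $\bar g_i^Th=0$, and so $f_i(x)\ge f_i(\bar x)$, for every $i$. Thus $\bar x$ also minimizes $F_v$, and $h$ is lexicographically negative. Choose $j\in\mathcal B$ with $h\notin\mathcal K_j$.

If $j\in I(x)$ and $g_j(x,\lambda)^Th\le0$, then $f_j(x)\le f_j(\bar x)$. In that case $x$ minimizes $f_j(\cdot)-\bar g_j^T(\cdot)$, which gives $h\in\mathcal K_j$, a contradiction. So either $j\notin I(x)$ or $(\Gamma h)_j>0$. Monotonicity also gives $(\Gamma h)_i\ge0$ on $I(x)$. A small positive multiple of the $j$th unit vector therefore satisfies (3.4). ∎

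## 4. The Calibrated Sampling Algorithm for TSQP

The algorithm maintains a subspace $V\subseteq\mathbb R^K$ and scenario weights $\omega>0$. It chooses a weighted sample that sums every vector of $V$ exactly, and solves the sampled problem. If the solution is not identifying, then with constant probability one of two things happens. Either the new subgradients bring $V$ closer to $\mathcal U$, or they expose important scenarios that were sampled too rarely. The weights of the exposed scenarios are doubled.

Given $\eta\in(0,\frac12]$, the parameters are

$$N:=\lceil210D^3\log_2(3K)\log_2(2/\eta)\rceil,\quad d:=nN,\quad\theta:=\frac1{1000D^2},\quad\Lambda:=\Big\lceil\frac{12d\ln(2M)}\theta\Big\rceil,$$

$$k_0:=\frac{100D\Lambda}\theta,\quad\kappa_1:=\frac\theta{22D\Lambda},\quad r_0:=\frac{k_0d}{\kappa_1^2},\quad\kappa_2:=\frac\theta{22D(r_0+\Lambda)},\quad r:=\frac{64d^3N}{\theta\kappa_2^2}.$$

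They and their reciprocals are bounded by polynomials in $n$, $m$, $\ln K$ and $\ln(1/\eta)$.

Let $X$ be a matrix whose columns form a basis of $V$, with rows $X_i^T$. For $\ell>0$ define

$$\Omega(\ell):=\sum_i\frac{X_iX_i^T}{\ell_i},\qquad\Psi_i(\ell):=\max\Big\{\frac{\omega_i}{e^T\omega},\ \big(X_i^T\Omega(\ell)^{-1}X_i\big)^{1/2}\Big\}.$$

Expressions involving $X_i$ are zero when $V=\{0\}$.

A sample consists of indices $i_1,\dots,i_r$, drawn with importance weights $\sigma_i$. The set of retained sample positions is $R\subseteq\{1,\dots,r\}$. Let $Y(\zeta)$ be the column space of $[X,\Gamma(\zeta)]$, and define

$$\|z\|_R:=\Big(\sum_{t\in R}\sigma_{i_t}^2z_{i_t}^2\Big)^{1/2},$$

$$E(\kappa):=\{i:\ i\notin I(x),\text{ or }\sigma_i|z_i|>\kappa\|z\|_R\text{ for some }z\in Y(\zeta)\}.$$

If $Z_i^T$ is row $i$ of $[X,\Gamma]$, the second condition reads $\sigma_i^2Z_iZ_i^T\not\preceq\kappa^2\sum_{t\in R}\sigma_{i_t}^2Z_{i_t}Z_{i_t}^T$. It involves only scenario $i$ and the sample.

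For an index set $E$, the linear map $\operatorname{Ext}$ keeps the entries of $z\in\mathbb R^K$ outside $E$ and replaces the others by regression on $X$:

$$(\operatorname{Ext}z)_i:=X_i^T\Big(\sum_{j\notin E}\frac{X_jX_j^T}{\ell_j}\Big)^{-1}\sum_{j\notin E}\frac{X_jz_j}{\ell_j},\qquad i\in E.$$

### 4.1 Algorithm

**Initialization.** $V=\{0\}$; $\omega=e$.

Perform $N$ iterations of Steps 1–4. Nonunique choices are resolved by a fixed rule.

**Step 1.** Starting from $\ell=e$, apply $\ell\leftarrow\Psi(\ell)$ a total of $\lceil\log_2\log_2(3K)\rceil$ times. Set $p=\ell/e^T\ell$ and $\sigma_i=1/(rp_i)$. Draw $i_1,\dots,i_r$ independently from $p$, and set $R=\{1,\dots,r\}$. Draw $k$ uniformly from $\{1,\dots,k_0\}$.

**Step 2.** Perform $k$ rounds of the following.

- **2.1.** Find $v_t$, $t\in R$, with $|v_t-\sigma_{i_t}|\le3\theta\sigma_{i_t}$ and $\sum_{t\in R}v_tX_{i_t}=\sum_iX_i$. If there are none, end the iteration.
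- **2.2.** Compute the least minimizer $x$ of $\sum_{t\in R}v_t\pi_{i_t}f_{i_t}$, and $\lambda$ as in Lemma 3.1. Set $\zeta=(x,\lambda)$.
- **2.3.** Unless this is the last round, delete from $R$ every $t$ with $i_t\in E(\kappa_1)$.

**Step 3.** For every $i$, solve (2.1) at $x$ and compute $g_i(\zeta)$. If all scenarios are feasible and (3.3) has a solution, record its $x'$ as a candidate and evaluate $F_\pi(x')$.

**Step 4.** Let $E=E(\kappa_2)$. If $\ell(E)\le\theta/N$, double $\omega_i$ for $i\in E$, and enlarge $V$ by the images under $\operatorname{Ext}$ of the $n$ columns of $\Gamma(\zeta)$.

**Output.** Return the candidate of least value, if there is one, breaking ties lexicographically.

In one iteration each scenario solves at most three quadratic programs in $O(n+m)$ variables. Step 2 solves linear and quadratic programs whose number and size are polynomial in $n$, $m$, $\ln K$ and $\ln(1/\eta)$. Problem (3.3) is solved by eliminating each $y_i'$ separately. All remaining work is sampling and real arithmetic with square roots, and takes $K$ times such a polynomial.

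**Theorem 4.1.** *Assume A1 and A2, and let $\pi$ be $\eta$-stable. With probability at least $1-\eta$, the algorithm returns the exact optimal solution $x^*$ after $N=O(n^6\ln K\ln(1/\eta))$ iterations.*

**Theorem 4.2.** *Fix arbitrary real data satisfying A1 and A2, and let $\delta,\beta\in(0,1]$. Let $\pi$ be proportional to a vector of independent positive random variables whose logarithms have densities bounded by $1/\delta$. Take $\eta$ from (3.2). With probability at least $1-2\beta$ over $\pi$ and the sampling, the algorithm returns an exact optimal solution of (1.1) after*

$$O\Big(n^6\ln K\,\Big[n(n+m+\ln K)+\ln\frac1{\delta\beta}\Big]\Big) \tag{4.1}$$

*iterations. In particular, this holds with $\delta=1$ when $\pi$ is uniform on the probability simplex.*

**Corollary 4.1.** *Assume A1 and A2, let $\bar\pi>0$ be any probability vector, and let $\delta,\beta\in(0,1]$. Each of the following can be computed within the bound (4.1), with probability at least $1-2\beta$.*

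1. *A probability vector $\pi$ with $(1+\delta)^{-1}\le\pi_i/\bar\pi_i\le1+\delta$ for all $i$, and an exact optimal solution for $\pi$.*
2. *Given a dual feasible solution of the deterministic equivalent for $\bar\pi$, with value $F_{\rm low}$, a feasible $x$ with $F_{\bar\pi}(x)-\min F_{\bar\pi}\le\delta\,(\min F_{\bar\pi}-F_{\rm low})$.*

The central point with parameter $\mu^0$ has duality gap $(n+mK)\mu^0$. From that point, part 2 gives an ε-optimal solution of the unperturbed problem, with $\ln(\mu^0/\epsilon)$ in place of $\ln(1/\delta)$ in (4.1). So the linear convergence of [12] is retained.

## 5. Convergence Analysis

### 5.1 Properties of the Sample

At the start of every iteration $\dim V\le d-n$, so $\dim Y(\zeta)\le d$.

**Lemma 5.1.** *Throughout the algorithm, $\omega\ge e$ and $e^T\omega\le3K$. In each iteration,*

$$e^T\ell\le4d,\qquad|z_i|\le4\ell_i\|z\|_1\quad(z\in V). \tag{5.1}$$

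*If $\ell(E)\le\theta$, then $\operatorname{Ext}$ is well defined, fixes every vector of $V$, and satisfies*

$$\sum_{i\in E}|(\operatorname{Ext}z)_i|\le8\theta\sum_{j\notin E}|z_j|\qquad(z\in\mathbb R^K). \tag{5.2}$$

*Proof.* Assume the bounds on $\omega$ at the start of an iteration. If $\ell\le t\ell'$ with $t\ge1$, then $\Psi(\ell)\le\sqrt t\,\Psi(\ell')$. So $\Psi$ contracts the distance $\|\ln\ell-\ln\ell'\|_\infty$ by the factor $\frac12$. Since $1/(3K)\le\Psi_i(e)\le1$, Step 1 ends with $\frac12\Psi(\ell)\le\ell\le2\Psi(\ell)$. With $\Omega=\Omega(\ell)$, it follows that

$$\frac{\omega_i}{e^T\omega}\le2\ell_i,\qquad X_i^T\Omega^{-1}X_i\le4\ell_i^2,\qquad\ell_i\le\frac{2\omega_i}{e^T\omega}+\frac{4X_i^T\Omega^{-1}X_i}{\ell_i}.$$

By the first inequality, Step 4 multiplies $e^T\omega$ by at most $1+1/N$. This proves the bounds on $\omega$ inductively. Summing the third gives $e^T\ell\le2+4\dim V\le4d$.

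For $z=X\alpha$, the second inequality gives $|z_i|\le2\ell_i\|\alpha\|_\Omega$. Hence $\|\alpha\|_\Omega^2=\sum z_i^2/\ell_i\le2\|\alpha\|_\Omega\|z\|_1$, and (5.1) follows.

Let $\Omega':=\sum_{j\notin E}X_jX_j^T/\ell_j$. We have $\operatorname{tr}(\Omega^{-1}(\Omega-\Omega'))\le4\ell(E)\le\frac12$, so $\Omega'\succeq\frac12\Omega$. Therefore $|X_i^T\Omega'^{-1}X_j|\le8\ell_i\ell_j$, which gives (5.2). Substitution shows that $\operatorname{Ext}(X\alpha)=X\alpha$. ∎

We now condition on the history before one iteration. Write

$$\langle z\rangle:=\sum_{t=1}^r\sigma_{i_t}z_{i_t},\qquad\langle z\rangle_R:=\sum_{t\in R}\sigma_{i_t}z_{i_t}.$$

The point $\zeta$ depends on the sample, so we need estimates that are uniform in $\zeta$. Let $\mathcal S$ consist of the sets

$$\{i:\ i\notin I(x)\},\qquad\{i:\ \sigma_iz_i>s\},\qquad\{i\in I(x):\ \sigma_iz_i>s\},$$

for all $\zeta\in\mathbb R^{2n}$, $z\in Y(\zeta)$ and $s\in\mathbb R$. Let $\mathcal A_1$ be the event that

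$$\big|\#\{t:i_t\in S\}-rp(S)\big|\le\theta rp(S)+\Lambda\qquad\text{for all }S\in\mathcal S. \tag{5.3}$$

**Lemma 5.2.** *The event $\mathcal A_1$ has probability at least $0.9$. On this event the following hold.*

1. *Let $\zeta$ be arbitrary, $z\in Y(\zeta)$, $\gamma\ge0$ and $\psi_i:=\min\{z_i^+,\gamma/\sigma_i\}$. Then*
$$|\langle\psi\rangle-e^T\psi|\le\theta e^T\psi+\Lambda\gamma. \tag{5.4}$$
*The same is true if $\psi$ is set to zero outside $I(x)$.*
2. *Even if all $k_0$ rounds are run, at most $r_0$ positions are deleted and Step 2.1 never fails.*
3. *In Step 4, $\ell(E)\le\theta/N$.*

*Proof.* As $\zeta$ ranges over one cell, $I(x)$ is fixed and the spaces $Y(\zeta)$ lie in a common space of dimension at most $\dim V+n(2n+1)\le2d-1$. Counting the sign vectors of the $K$ linear functions $\sigma_iz_i-s$ gives

$$|\mathcal S|\le3(2M)^{2n}(2K+1)^{2d}\le3(2M)^{3d}.$$

By Bernstein's inequality [1], a binomial variable with mean $\mu$ deviates from it by more than $t$ with probability at most $2\exp(-t^2/(2\mu+2t/3))$. For $t=\theta\mu+\Lambda$ this is at most $2\exp(-\theta\Lambda/3)\le2(2M)^{-4d}$. A union bound proves the probability estimate.

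Part 1 follows by integrating (5.3) over $s\in[0,\gamma]$.

For part 2, every retained scenario is feasible at the master solution. A deleted position therefore has leverage score greater than $\kappa_1^2$ in the matrix with rows $\sigma_{i_t}Z_{i_t}^T$, $t\in R$. These scores sum to at most $d$. Each round thus deletes at most $d/\kappa_1^2$ positions, for a total of at most $r_0<r$.

Let $z\in V$. By (5.1), $\sigma_i|z_i|\le\gamma:=16d\|z\|_1/r$. Apply (5.4) to $z$ and to $-z$, and allow for the deleted positions. This gives

$$|\langle z^\pm\rangle_R-e^Tz^\pm|\le\theta e^Tz^\pm+(\Lambda+r_0)\gamma.$$

Since $32d(\Lambda+r_0)\le\theta r$, we obtain

$$|\langle z\rangle_R-e^Tz|\le2\theta\|z\|_1,\qquad\langle|z|\rangle_R\ge(1-2\theta)\|z\|_1.$$

Hence $e^Tz\le\langle z\rangle_R+3\theta\langle|z|\rangle_R$ for all $z=X\alpha$. The right side is the support function, at $\alpha$, of the compact convex set of all sums $\sum_{t\in R}v_tX_{i_t}$ with $|v_t-\sigma_{i_t}|\le3\theta\sigma_{i_t}$. So this set contains $\sum_iX_i$.

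For part 3, take a basis $z^1,z^2,\dots$ of $Y(\zeta)$ that is orthogonal for the semidefinite form defining $\|\cdot\|_R$. By the Cauchy–Schwarz inequality, $E$ is covered by the set of infeasible scenarios and the at most $2d$ sets

$$\{i:\ \pm\sigma_iz^j_i>\kappa_2\|z^j\|_R/\sqrt d\}.$$

Each covering set contains $i_t$ for at most $d/\kappa_2^2$ positions $t\in R$, and for at most $r_0$ other positions. By (5.3) and $r_0+\Lambda\le d/\kappa_2^2$, each has $p$-measure at most $4d/(r\kappa_2^2)$. Thus

$$\ell(E)\le4d\,(2d+1)\,\frac{4d}{r\kappa_2^2}\le\frac\theta N.\qquad∎$$

### 5.2 Progress in One Iteration

Let $\pi$ be $\eta$-stable, and let $\mathcal U$ be given by Theorem 3.1. Define a norm on $\mathcal U$ by

$$\phi_V(a):=\min_{z\in V}\|a-z\|_1+\eta\|a\|_1.$$

Fix coordinates on $\mathcal U$. Let $\Phi(V)$ be the largest absolute determinant of a basis of $\mathcal U$ whose members satisfy $\phi_V\le1$. It does not decrease when $V$ grows. Since $\phi_V\ge\frac\eta2\phi_{\{0\}}$,

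$$\Phi(V)\le(2/\eta)^D\,\Phi(\{0\}). \tag{5.5}$$

Divide the iterations into *phases*. A phase that starts with the space $V_0$ ends as soon as $\Phi(V)\ge2\Phi(V_0)$.

At the start of a phase, fix a basis $(a^j)$ attaining $\Phi(V_0)$, that is, an Auerbach basis. By Cramer's rule, every $a=\sum\alpha_ja^j$ has $|\alpha_j|\le\phi_{V_0}(a)$. Choose $z^j\in V_0$ with $\|a^j-z^j\|_1\le1$, and put $\tau_i:=\sum_j|a^j_i-z^j_i|$. Then $e^T\tau\le D$, and every $a\in\mathcal U$ with $\phi_{V_0}(a)=1$ can be written as

$$a=a^0+\tilde a,\qquad a^0\in V_0,\qquad|\tilde a_i|\le\tau_i. \tag{5.6}$$

The vector $\tau$ is determined by the history before the current iteration. Let $\mathcal A_2$ be the event $\langle\tau\rangle\le10D$. By Markov's inequality it has probability at least $0.9$.

Call a position $t$ *heavy* if $\sigma_{i_t}\tau_{i_t}>\theta/\Lambda$. Let $\mathcal A_3$ be the event that, in the last round of Step 2, no heavy $t\in R$ has $i_t\in E(\kappa_1)$.

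Fix a sample in $\mathcal A_1\cap\mathcal A_2$, and imagine running all $k_0$ rounds with deletions. There are at most $10D\Lambda/\theta=k_0/10$ heavy positions, so at most $k_0/10$ rounds delete one. Since $k$ is uniform and independent of the sample, $\mathcal A_3$ fails with conditional probability at most $0.1$.

Call the iteration *good* if all three events occur. Given any history, this has probability at least $0.7$.

**Lemma 5.3.** *In a good iteration, at least one of the following holds: $x$ is identifying, $\tau(E)\ge1/(20D)$, or the phase ends.*

*Proof.* Suppose that the first two alternatives fail. Take $(a,h)$ from Theorem 3.1, scaled so that $\phi_{V_0}(a)=1$, and decompose $a$ as in (5.6). Put $z:=\Gamma h-a^0\in Y(\zeta)$. By (3.4),

$$z_i\ge\tilde a_i\ge-\tau_i\qquad(i\in I(x)). \tag{5.7}$$

The set $I(x)$ contains all retained scenarios and all scenarios outside $E$.

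Step 2.2 gives $\sum_{t\in R}v_t(\Gamma h)_{i_t}=0$. Step 2.1 gives $\sum_{t\in R}v_ta^0_{i_t}=e^Ta^0$. Therefore

$$\sum_{t\in R}v_tz_{i_t}=e^T\tilde a-e^Ta\le D. \tag{5.8}$$

By (5.7) and $\mathcal A_2$, $\langle z^-\rangle_R\le10D$. Then (5.8) yields $(1-3\theta)\langle z^+\rangle_R\le D+(1+3\theta)10D$. Consequently,

$$\langle z^+\rangle_R\le12D,\qquad\|z\|_R\le\langle|z|\rangle_R\le22D. \tag{5.9}$$

We transfer (5.8) from the sample to the scenarios outside $E$, treating the two signs separately.

*Negative part.* No $t\in R$ has $\sigma_{i_t}z_{i_t}^->\theta/\Lambda$. Such a position would be heavy by (5.7). It would also have $i_t\in E(\kappa_1)$, because $\theta/\Lambda=22D\kappa_1\ge\kappa_1\|z\|_R$. This contradicts $\mathcal A_3$. Now apply (5.4) to $-z$, restricted to $I(x)$, with $\gamma=\theta/\Lambda$. We get

$$\langle z^-\rangle_R\le(1+\theta)\sum_{i\in I(x)}z_i^-+\theta\le\sum_{i\notin E}z_i^-+\tau(E)+2\theta D. \tag{5.10}$$

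*Positive part.* For $i\notin E$ we have $\sigma_i|z_i|\le22D\kappa_2=\theta/(r_0+\Lambda)$. Apply (5.4) with this value of $\gamma$. The deleted positions contribute at most $r_0\gamma$, so

$$(1-\theta)\sum_{i\notin E}z_i^+\le\langle z^+\rangle_R+\theta.$$

By (5.9) and $D\ge4$,

$$\sum_{i\notin E}z_i^+\le\langle z^+\rangle_R+13\theta D. \tag{5.11}$$

By (5.9), $\langle z\rangle_R$ differs from the left side of (5.8) by at most $66\theta D$. Combining this with (5.10) and (5.11) gives

$$\sum_{i\notin E}z_i\le e^T\tilde a-e^Ta+\tau(E)+81\theta D.$$

Subtract $\sum_{i\notin E}\tilde a_i$, and use (5.7) and $e^Ta\ge\eta\|a\|_1$. We obtain

$$\sum_{i\notin E}|z_i-\tilde a_i|+\eta\|a\|_1\le2\tau(E)+81\theta D. \tag{5.12}$$

In particular, $\sum_{i\notin E}|z_i|\le D+1$.

By Lemma 5.2 the update in Step 4 takes place. The new space $V'$ contains $\operatorname{Ext}(\Gamma h)$. Since $\operatorname{Ext}a^0=a^0$, we have $\operatorname{Ext}(\Gamma h)-a=\operatorname{Ext}z-\tilde a$. By (5.2), the entries of this vector in $E$ have absolute sum at most $8\theta(D+1)+\tau(E)$. Together with (5.12), this shows that

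$$\phi_{V'}(a)\le3\tau(E)+91\theta D<\frac1{2D}.$$

Finally, write $a=\sum\alpha_ja^j$. Since $1=\phi_{V_0}(a)\le\sum|\alpha_j|$, some $|\alpha_j|$ is at least $1/D$. Replace that $a^j$ by $2Da$. All members of the new basis satisfy $\phi_{V'}\le1$, and its absolute determinant is at least $2\Phi(V_0)$. The phase ends. ∎

### 5.3 Complexity of the Algorithm

*Proof of Theorem 4.1.* By Lemma 5.1, each $\omega_i$ is doubled at most $\log_2(3K)$ times. The sum of $\tau(E)$ over the good iterations of one phase is therefore at most $D\log_2(3K)$. By Lemma 5.3, a phase contains at most

$$20D^2\log_2(3K)+1\le21D^2\log_2(3K)$$

good iterations in which $x$ is not identifying. By (5.5), there are at most $D\log_2(2/\eta)+1\le2D\log_2(2/\eta)$ phases. So at most $N/5$ good iterations fail to produce an identifying point.

The number of good iterations stochastically dominates a binomial variable with parameters $N$ and $0.7$. By Hoeffding's inequality [9], it is at most $N/5$ with probability at most $\exp(-N/2)\le\eta$. Outside this event, Step 3 is reached with an identifying point. Lemma 3.4 then shows that $x^*$ is a candidate, and the output rule selects it. ∎

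*Proof of Theorem 4.2.* Stability is unchanged by scaling $\pi$. By Lemma 3.3 and Theorem 4.1, the failure probability is at most $\beta+\eta\le2\beta$. From (3.2),

$$\ln(1/\eta)=O\big(n(n+m+\ln K)+\ln(1/\delta\beta)\big),$$

which gives (4.1). A uniform point of the simplex is proportional to a vector of independent standard exponential variables. Their logarithms have density at most $1$. ∎

*Proof of Corollary 4.1.* Put $\pi=\bar\pi\circ w$, where the $w_i$ are independent and uniform on $[1,1+\delta]$. The density of $\ln\pi_i$ is at most $2/\delta$. Theorem 4.2 with $\delta/2$, followed by normalization of $\pi$, proves part 1.

For part 2, weak duality applied to the blocks of the dual solution gives affine functions $\alpha_i\le\rho_i$ such that

$$\tfrac12x^TGx+c^Tx+\sum_j\bar\pi_j\alpha_j(x)\ge F_{\rm low}\qquad\text{whenever }Ax=b,\ x\ge0.$$

The functions $\tilde f_i:=f_i-\alpha_i+\sum_j\bar\pi_j\alpha_j-F_{\rm low}$ are nonnegative and have the form (2.1). Moreover, $\sum\bar\pi_i\tilde f_i=F_{\bar\pi}-F_{\rm low}$. Apply part 1 to them, obtaining a minimizer $x$ of $\sum\bar\pi_iw_i\tilde f_i$. If $\bar x$ minimizes $F_{\bar\pi}$, then

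$$F_{\bar\pi}(x)-F_{\rm low}\le\sum_i\bar\pi_iw_i\tilde f_i(x)\le\sum_i\bar\pi_iw_i\tilde f_i(\bar x)\le(1+\delta)\big(F_{\bar\pi}(\bar x)-F_{\rm low}\big).\qquad∎$$

## 6. Concluding Remarks

Under A1 and A2, a random relative perturbation of the probabilities reduces the exact solution of TSQP to polylogarithmically many passes over the scenarios. The dependence on both stage dimensions is polynomial, and there is no dependence on the numerical data. The perturbation may be as small as $2^{-n(n+m)}K^{-n}$ without changing the order of the bound.

The result counts exact subproblem solves and real arithmetic operations. It does not bound the bit length of intermediate numbers, and it does not give a strongly polynomial algorithm for the subproblems. The output is optimal with high probability, but no dual certificate is produced. We do not know whether a data-independent bound polynomial in $n$, $m$ and $\ln K$ holds for the exact solution at every probability vector, such as exactly equal probabilities.
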